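\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Grenander-type Density Estimation in First-Price Auctions under Myerson Regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that Myerson regularity can replace smoothness in estimating the density of private values from first-price auctions. Our estimator is a least squares fit to the spacings of the bids and has no tuning parameter. With $n$ bids from auctions with $I$ bidders, its total variation risk is at most of order $n^{-1/3}+(nI^2)^{-1/5}$, uniformly over regular densities bounded above and below. This rate is minimax optimal for every $n$ and $I$. At smooth densities, the pointwise limit belongs to a new one-parameter family of symmetric distributions. The family connects Chernoff's distribution with the limit law of convex regression, and the transition occurs when $I$ is of order $n^{1/3}$. We also obtain bandwidth-free confidence intervals for the density and the optimal reserve price.

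\bigskip
\noindent{\bf Keywords:} First-price auctions, Shape restrictions, Ill-posed inverse problems, Phase transition, Minimax optimality.
\end{abstract}

\section{Introduction}

Bidders in a first-price auction bid less than their values, so the density of values must be recovered by inverting the equilibrium. This is a central problem in the econometrics of auctions. It is ill-posed, because the density of values depends on the derivative of the density of bids.

The standard solution is due to \citet{gpv}. They assume that the density has $R$ derivatives and attain the optimal uniform rate $(\log n/n)^{R/(2R+3)}$ on inner subsets of the support. Their procedure needs two bandwidths and a trimming rule, and economic theory offers no guidance on these choices or on $R$. For second-price auctions, where values are observed, \citet{xie} showed that the regularity condition of \citet{myerson} removes the need for a bandwidth. His Grenander-type estimator has a cube-root Chernoff limit at each continuously differentiable density.

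This paper asks how much regularity reveals when values are not observed and no smoothness is assumed. Equilibrium bidding is linear in the quantile function of values, and regularity confines that function to a convex cone. We project the bid spacings on the image of this cone. The construction covers first-price auctions, second-price auctions and their hybrids, and it yields three results.

First, the minimax risk in total variation over regular densities bounded above and below is of order
\[
n^{-1/3}+(nI^2)^{-1/5},
\]
and our estimator attains it on the entire support. Accuracy $\epsilon$ therefore takes of order $\epsilon^{-3}+I^{-2}\epsilon^{-5}$ bids. Regular densities can be discontinuous, yet assuming a bounded derivative as well would not improve the rate. Without regularity, the minimax risk does not tend to zero.

Second, we derive the pointwise limit distribution whether $I$ is fixed or grows. For fixed $I$, it is the law that governs slopes in convex regression. For $I\gg n^{1/3}$, it is exactly the limit that \citet{xie} obtains with observed values. For $I\asymp n^{1/3}$, it is given by an obstacle problem that joins these two cases. The estimated optimal reserve price has the same limit up to scale.

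Third, the errors can be normalized by quantities read off the fit. Inference then requires no estimate of a derivative, even in second-price auctions.

Earlier shape-restricted methods for first-price auctions mostly impose monotonicity of the bidding strategy \citep{henderson,luo,pinkse,ma}. In this way \citet{luo} and \citet{pinkse} estimate value quantiles without tuning, but they still smooth to obtain the density. \citet{cumings} imposes Myerson regularity on a kernel estimate built from procurement bids, so bandwidths remain. \citet{lando} study the same constraint for directly observed data, under the name of increasing odds rate. Linearity in quantile space has been used by \citet{chawla} and \citet{gimenes}, and smoothed bid spacings by \citet{andreyanov}. To our knowledge, ours is the first nonparametric estimator of the value density in first-price auctions that needs no tuning parameter.

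In statistics, monotone and convex estimation have separate limit theories, due to \citet{rao} and to \citet{gjwa,gjwb}. The closest result to ours is that of \citet{jongbloed}. They recover a decreasing density from its convolution with a fixed kernel, and obtain the pointwise rate $n^{-1/5}$ and the convex-regression limit. They invert the convolution before projecting, whereas we project first. This order lets us treat monotone and convex estimation as two ends of one problem, with bounds that hold uniformly between them. The idea of normalizing a shape-constrained estimator by a local scale of the fit comes from \citet{deng}.

\section{The model and the estimator}

We observe the pooled bids $B_1,\dots,B_n$, $n\ge3$, from homogeneous auctions with no binding reserve price. Each auction has $I\ge2$ risk-neutral bidders who play the symmetric equilibrium. Their private values are iid with distribution $F$, right-continuous density $f$, quantile function $Q$, and unknown support $[\underline v,\bar v]$.

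\begin{assumption}[Myerson regularity]\label{a1}
The virtual value $\varphi(v)\equiv v-(1-F(v))/f(v)$ is nondecreasing.
\end{assumption}

\begin{assumption}\label{a2}
For some $L>1$, we have $1/L\le f\le L$ on $[\underline v,\bar v]$.
\end{assumption}

Let $\mathcal F_L$ be the class of distributions satisfying both assumptions. The estimator does not use $L$.

Suppose the winner pays $\theta$ times her own bid plus $1-\theta$ times the second-highest bid, for a known $\theta\in[0,1]$. Let $\beta$ be the quantile function of bids. A bidder of rank $u$ wins with probability $u^{I-1}$ and expects to pay $\theta u^{I-1}\beta(u)+(1-\theta)\int_0^u\beta(t)\,d(t^{I-1})$. Her first-order condition is
\begin{equation}\label{foc}
Q(u)=\beta(u)+\kappa u\beta'(u),\qquad \kappa\equiv\theta/(I-1),
\end{equation}
and $\beta$ is its unique bounded solution. Thus $\kappa=1/(I-1)$ in a first-price auction and $\kappa=0$ in a second-price auction. We allow any $\kappa\in[0,1]$. With $m\equiv1/\kappa$, the bid quantile density $q\equiv\beta'$ is
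\[
q=KQ',\qquad (Kg)(u)\equiv m\int_0^1s^mg(us)\,ds,
\]
where $K$ is the identity when $\kappa=0$.

For a function $w$ on $(0,1)$, write $q_w\equiv K[w/(1-\cdot)^2]$, and define
\[
\mathcal C\equiv\{q_w: w\ge0\text{ is nonincreasing and right-continuous}\}\cap L^2(0,1).
\]

\begin{proposition}\label{p1}
Under Assumption \ref{a2}, Myerson regularity holds if and only if $w(u)\equiv(1-u)^2Q'(u)$ is nonincreasing. In that case $q=q_w\in\mathcal C$. The set $\mathcal C$ is a closed convex cone in $L^2(0,1)$.
\end{proposition}

Here $1/w(u)$ is the slope of $1/(1-F)$ at $Q(u)$, so the first statement is the quantile form of the convexity constraint in \citet{xie}.

Let $\beta_n$ be the piecewise linear function equal to the order statistic $B_{(i)}$ at $u_i\equiv(i-1)/(n-1)$. Its derivative $y\equiv\beta_n'$ consists of the normalized bid spacings. Define
\begin{equation}\label{lse}
\hat q=q_{\hat w}\equiv\argmin_{g\in\mathcal C}\int_0^1(y-g)^2,\qquad
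\hat Q(u)\equiv B_{(n)}-\int_u^1\hat q+\kappa u\hat q(u).
\end{equation}
Then $\hat Q'=\hat w/(1-\cdot)^2$. Our estimator $\hat F_n$ is the distribution with quantile function $\hat Q$. Apart from a possible atom at its upper endpoint, it has the density
\[
\hat f_n(v)\equiv\frac{(1-\hat F_n(v))^2}{\hat w(\hat F_n(v))}
\]
on its support. Its virtual value at rank $u$ is the nondecreasing function $\hat Q(u)-\hat w(u)/(1-u)$. For a seller with value $v_0$, let $\hat u^*$ be the first rank at which this function reaches $v_0$. The estimated optimal reserve price is $\hat v^*\equiv\hat Q(\hat u^*)$.

When $\kappa=0$, problem \eqref{lse} is a weighted isotonic regression. When $\kappa>0$, it is a weighted concave regression. Indeed, with $k\equiv K[(1-\cdot)^{-2}]$, the quantity $u^{m+1}q_w(u)$ is a concave function of $u^{m+1}k(u)$, with slope $w(u)$.

\section{Asymptotic properties}

Throughout, $\kappa$ may depend on $n$. Write $d_{TV}$ for total variation distance, and let
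\[
\rho_n\equiv n^{-1/3}+(\kappa^2/n)^{1/5}.
\]

\subsection{Consistency and asymptotic distribution}

Our first result requires neither continuity of the density nor trimming.

\begin{theorem}[Uniform consistency and rate]\label{t1}
There is a constant $C$, depending only on $L$, such that for all $n$ and all $\kappa\in[0,1]$,
\[
\sup_{F\in\mathcal F_L}\E_F\,d_{TV}(\hat F_n,F)\le C\rho_n.
\]
In particular, $\E_F\int|\hat f_n-f|\le2C\rho_n$.
\end{theorem}

The next lemma introduces the limit process. Let $\mathbf B$ be a two-sided Brownian motion. Derivatives in \eqref{obst} are taken in the sense of distributions.

\begin{lemma}\label{l1}
For each $\lambda\in[0,1]$, there is a pair of processes $(Z_\lambda,D_\lambda)$ on $\mathbb R$, unique in law, with the following properties. The process $Z_\lambda$ is nondecreasing and right-continuous, $D_\lambda$ is continuous and nonnegative,
\begin{equation}\label{obst}
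Z_\lambda(t)-t=(1-\lambda)\mathbf B'+\lambda\mathbf B''-(1-\lambda)^2D_\lambda'+\lambda^2D_\lambda''',\qquad \int D_\lambda\,dZ_\lambda=0,
\end{equation}
and the variables $\sup_{|s-t|\le1}(|Z_\lambda(s)-s|+D_\lambda(s))$, $t\in\mathbb R$, form a tight family.

The process $Z_\lambda(t)-t$ is stationary and almost surely continuous at each fixed point. The variable $Z_\lambda(0)$ is symmetric and nondegenerate. Moreover,
\[
Z_0(0)\overset d=4^{1/3}\argmax_t\{\mathbf B(t)-t^2\},\qquad Z_1(0)\overset d=24^{-3/5}H'''(0),
\]
where $H$ is the invelope of $Y(t)\equiv\int_0^t\mathbf B+t^4$.
\end{lemma}

By Theorem 2.1 of \citet{gjwa}, the invelope is the almost surely unique function $H\ge Y$ that has a convex second derivative, is three times differentiable at zero, and satisfies $\int(H-Y)\,dH'''=0$.

Fix $v\in(\underline v,\bar v)$, and put $u_0\equiv F(v)$ and $c\equiv\varphi'(v)/(f(v)(1-u_0))$. Define $h_n>0$ and $\lambda_n$ by
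\begin{equation}\label{hdef}
c^2nh_n^5=q(u_0)^2(h_n+\kappa u_0)^2,\qquad \lambda_n\equiv\frac{\kappa u_0}{h_n+\kappa u_0}.
\end{equation}
Then $h_n\asymp\rho_n$. The index $\lambda_n$ compares $\kappa u_0$, the range of ranks over which bidding averages values, with the statistical resolution $h_n$.

\begin{theorem}[Asymptotic distribution]\label{t2}
Let $F\in\mathcal F_L$, with $f$ continuously differentiable and $\varphi'>0$ on $[\underline v,\bar v]$. Suppose that $\lambda_n\to\lambda$. Then
\[
\frac{\hat f_n(v)-f(v)}{f(v)^2c\,h_n}\dto Z_\lambda(0).
\]
If $v$ is the optimal reserve price, so that $\varphi(v)=v_0$, then also $f(v)(\hat v^*-v)/h_n\dto Z_\lambda(0)$.
\end{theorem}

There are three regimes. If $\kappa=o(n^{-1/3})$, then $\lambda=0$ and
\[
n^{1/3}(\hat f_n(v)-f(v))\dto\Big(\frac{8f(v)^3}{1-F(v)}+4f(v)f'(v)\Big)^{1/3}\argmax_t\{\mathbf B(t)-t^2\}.
\]
This is the limit in \citet{xie}, including the constant. If $\kappa\asymp n^{-1/3}$, then $0<\lambda<1$. If $\kappa n^{1/3}\to\infty$, then $\lambda=1$. In particular, in a first-price auction with fixed $I$,
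\[
n^{1/5}(\hat f_n(v)-f(v))\dto\Big(\frac{f(v)^7\varphi'(v)^3(v-\beta(F(v)))^2}{24^3(1-F(v))^3}\Big)^{1/5}H'''(0).
\]
All these limits are symmetric, so no bias correction is needed.

The scale of the limit involves $f'(v)$, but the fit supplies a substitute. Define
\[
\hat s(u,x)\equiv\frac{\hat q(u)(x+\kappa u)}{\sqrt{nx^3}},\qquad
\hat h(u)\equiv\inf\{x>0:\hat w(u-x)-\hat w(u+x)\ge2(1-u)^2\hat s(u,x)\}.
\]
Their limiting counterparts are
\[
s_\lambda(x)\equiv\frac{(1-\lambda)x+\lambda}{x^{3/2}},\qquad
\eta(t)\equiv\inf\{x>0:Z_\lambda(t+x)-Z_\lambda(t-x)\ge2s_\lambda(x)\}.
\]
Let $t^*$ be the point at which $Z_\lambda$ crosses zero.

\begin{corollary}[Inference]\label{c1}
Under the conditions of Theorem \ref{t2}, with $\hat u\equiv\hat F_n(v)$,
\[
\frac{\hat f_n(v)-f(v)}{\hat f_n(v)^2\,\hat s(\hat u,\hat h(\hat u))}\dto\frac{Z_\lambda(0)}{s_\lambda(\eta(0))}.
\]
If $\varphi(v)=v_0$, then also $\hat f_n(\hat v^*)(\hat v^*-v)/\hat h(\hat u^*)\dto t^*/\eta(t^*)$. Both families of limits are tight over $\lambda\in[0,1]$.
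\end{corollary}

For fixed $\kappa$, we know whether $\lambda$ is $0$ or $1$, so both statistics are asymptotically pivotal. A critical value that is valid for every $\lambda$ gives asymptotically conservative intervals along every sequence of formats and numbers of bidders.

\subsection{Minimax optimality}

The bound in Theorem \ref{t1} is sharp in both $n$ and $\kappa$, and it fails without regularity. Let $\mathcal G_L$ be the class of distributions satisfying only Assumption \ref{a2}. Equilibrium strategies are monotone throughout this larger class.

\begin{theorem}[Minimax optimal convergence rate]\label{t3}
There is $c_L>0$ such that for all $n$ and all $\kappa\in[0,1]$,
\[
\inf_{\tilde F_n}\sup_{F\in\mathcal F_L}\E_F\,d_{TV}(\tilde F_n,F)\ge c_L\rho_n,\qquad
\inf_{\tilde F_n}\sup_{F\in\mathcal G_L}\E_F\,d_{TV}(\tilde F_n,F)\ge c_L,
\]
where the infima are over all estimators. The first bound remains true if $\mathcal F_L$ is restricted to smooth densities on $[0,1]$ with $|f'|\le1$.
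\end{theorem}

\section{Conclusion}

Myerson regularity suffices to recover the density of values from first-price bids at the optimal rate, without smoothing. The statistical cost of bid shading falls with competition, and it no longer affects the rate once the number of bidders is of order $n^{1/3}$. Our results concern symmetric bidders and homogeneous auctions. The confidence intervals are justified for each fixed smooth, strictly regular distribution, and we have not tabulated their critical values.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Technical proofs}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,1)$. On an interval $J$, $\|g\|_J$ is the $L^2$ norm, $\osc_Jg$ is the oscillation, and $\|g\|_{BV(J)}$ is $\sup_J|g|$ plus the total variation. Constants in $\lesssim$ and $\asymp$ never depend on $n$ or $\kappa$. Through the proof of Theorem \ref{t1} they depend only on $L$, and we may assume that $n$ is large.

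Let $\mu\equiv-dw$. Since $\mu((t,1))=w(t)\le L(1-t)^2$,
\begin{equation}\label{mu}
\int(1-t)^{-5/3}\,d\mu(t)\lesssim1.
\end{equation}
Also $1/(2L)\le q\le L$ and $n\rho_n^5\asymp(\rho_n+\kappa)^2$. Minkowski's inequality gives $\|Kg\|\le\|g\|$. For continuous $X$, integration by parts gives $|\int_Jg\,dX|\lesssim\|g\|_{BV(J)}\osc_JX$.

\begin{proof}[Proof of Proposition \ref{p1}]
We have $\varphi(Q(u))=Q(u)-w(u)/(1-u)$, whose distributional derivative is $-w'/(1-u)$. This proves the equivalence. Clearly $\mathcal C$ is a convex cone. Suppose $q_{w_j}\to g$ in $L^2$. Monotonicity gives $q_{w_j}\ge kw_j\ge w_j/2$, so $w_j(t)\le2t^{-1/2}\sup_i\|q_{w_i}\|$. By Helly's theorem, a subsequence of $w_j$ converges almost everywhere to a nonincreasing $w_\infty\ge0$. Dominated convergence gives $g=q_{w_\infty}$.
\end{proof}

Define $\W g\equiv(1-u)^2(g+\kappa(ug)')$, so that $\W q_w=w$. Write $K_tg\equiv K[g\one_{[t,1)}]$. For $u>t$,
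\begin{equation}\label{voc}
(Kg)(u)=(t/u)^{m+1}(Kg)(t)+(K_tg)(u),
\end{equation}
where the first term is zero when $\kappa=0$.

\begin{lemma}\label{kern}
Let $J=[t,t+\ell]$ with $\ell\le\min(t,1-t)/2$.
\begin{enumerate}
\item[(i)] $(K_t1)(t+\ell)\asymp\ell/(\ell+\kappa t)$, and $\|K_tg\|_{BV(J)}\lesssim\|g\|_{BV(J)}\,\ell/(\ell+\kappa t)$.
\item[(ii)] There is a probability density $\psi$ on $J$ such that
\[
\Big|\int\psi\,\W g\Big|\lesssim(1-t)^2(1+\kappa t/\ell)\,\ell^{-1}\int_J|g|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is trivial for $\kappa=0$. Otherwise $(K_t1)(u)=(1-(t/u)^{m+1})/(1+\kappa)$, which gives the first claim. Since $K$ is a mixture of dilations with total mass at most one, $\|K_tg\|_{BV(J)}\lesssim\|g\|_{BV(J)}$. Moreover, $K_tg$ vanishes at $t$, and its derivative $(g-(1+\kappa)K_tg)/(\kappa u)$ is bounded by $2\sup_J|g|/(\kappa t)$. Taking the better of these bounds proves (i).

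For (ii), rescale a fixed smooth bump to $J$ and put $\chi\equiv(1-u)^2\psi$. Then $\int\psi\,\W g=\int g(\chi-\kappa u\chi')$.
\end{proof}

Let $U_{(i)}\equiv\beta^{-1}(B_{(i)})$ be the uniform order statistics. Let $T$ be the piecewise linear homeomorphism of $[0,1]$ with $T(0)=0$, $T(1)=1$, and $T(u_i)=U_{(i)}$ for $1<i<n$. We use the representation $U_{(i)}=\Gamma_i/\Gamma_{n+1}$, where the $\Gamma_i$ are partial sums of iid standard exponentials. Bernstein's inequality and a union bound over pairs of grid points give an event $\mathcal E$, with $\mathbb P(\mathcal E^c)\lesssim1/n$, on which
\begin{equation}\label{good}
T'\lesssim\log n,\qquad |T(u)-T(t)-(u-t)|\lesssim\log n\sqrt{(u-t)/n}\quad\text{for all }t<u.
\end{equation}
On $\mathcal E$ we therefore have $0\le y\lesssim\log n$ and $|\beta_n-\beta\circ T|\lesssim(\log n)/n$. Doob's inequality for $\Gamma_i-i$, together with the independence of $T$ and $\Gamma_{n+1}$, gives
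\begin{equation}\label{doob}
\E[\osc_J(T-\id)^2]\lesssim|J|/n\quad\text{whenever }|J|\ge1/n.
\end{equation}

A jump of $Q'$ appears in the data at a randomly displaced rank. We therefore compare $\hat q$ with the element $\tilde q\equiv q_{\tilde w}$ of $\mathcal C$, where $\tilde w\equiv w\circ T$. Put $\alpha\equiv n^{-9/10}$.

\begin{lemma}\label{warp}
On $\mathcal E$, we have $\|\tilde q-q\circ T\|\lesssim n^{-9/20}$. In addition, for $g\in\{Q',q\}$ and $0\le s<t\le1-\alpha/2$,
\begin{equation}\label{bv}
\|g\circ T\|_{BV([s,t])}\lesssim1+\log\frac{1-s}{1-t}.
\end{equation}
\end{lemma}

\begin{proof}
For both choices of $g$, the function $(1-u)^2g(u)$ is nonincreasing. For $q$, this follows from
\[
(1-u)^2q(u)=m\int_0^1s^mw(us)\Big(\frac{1-u}{1-us}\Big)^2ds.
\]
Thus $\log g$ is bounded, and its upward variation is at most that of $-2\log(1-u)$. By \eqref{good}, $1-T(u)\asymp1-u$ for $u\le1-\alpha/2$. This proves \eqref{bv}.

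Now let $g=Q'$. We have $\tilde w(u)/(1-u)^2=g(T(u))(1-T(u))^2/(1-u)^2$. By \eqref{good}, this differs from $g(T(u))$ by at most $C\log^2n\min\{1,(n(1-u))^{-1/2}\}$. Hence $\|\tilde q-K(g\circ T)\|\lesssim n^{-1/2}\log^{5/2}n$, which settles the case $\kappa=0$.

For $\kappa>0$, integration by parts gives
\[
K(g\circ T)(u)-(Kg)(T(u))=\frac1{1+\kappa}\int_{(0,u]}\Big[\Big(\frac{T(t)}{T(u)}\Big)^{m+1}-\Big(\frac tu\Big)^{m+1}\Big]d(g\circ T)(t).
\]
Convexity implies $|x^{m+1}-z^{m+1}|\le|x-z|/(1-\min(x,z))$ on $[0,1)$. The absolute value of the bracket is therefore at most
\[
\min\Big\{1,\Big|\frac{T(u)-T(t)}{u-t}\cdot\frac u{T(u)}-1\Big|\Big\}\lesssim\min\Big\{1,\frac{\log n}{\sqrt{n(u-t)}}\Big\},
\]
uniformly in $m$. By Minkowski's inequality and \eqref{bv}, the norm of $K(g\circ T)-q\circ T$ on $[0,1-\alpha]$ is $O(n^{-1/2}\log^{5/2}n)$. This function is bounded, so its norm on $[1-\alpha,1]$ is $O(\sqrt\alpha)$.
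\end{proof}

Let $r\equiv\hat q-y$ be the residual. Projection on a cone gives $\langle r,\hat q\rangle=0$ and $\langle r,g\rangle\ge0$ for all $g\in\mathcal C$.

\begin{lemma}\label{l2}
We have $\E[\one_{\mathcal E}(\|\hat q-\tilde q\|^2+\langle r,\tilde q\rangle)]\lesssim1/(n\rho_n)$. If $Q'$ is Lipschitz, the same holds with $q$ in place of $\tilde q$, with a constant depending on $F$.
\end{lemma}

\begin{proof}
Work on $\mathcal E$. Put $h\equiv\rho_n$, $\delta\equiv(nh)^{-1/2}\gtrsim n^{-2/5}$, $e\equiv\hat q-\tilde q$, and $\tilde X(u)\equiv\beta_n(u)-\int_0^uq\circ T$. Then
\begin{equation}\label{basic}
\|e\|^2+\langle r,\tilde q\rangle=\langle y-\tilde q,e\rangle\le C\delta\|e\|+\int_0^1e\,d\tilde X.
\end{equation}

\emph{A partition.} Starting at $t_1=\alpha$, set $t_{j+1}=t_j+\ell_j$ until $1-\alpha$ is passed, where
\[
\ell_j\equiv\tfrac1{20}\min\{t_j,\ 1-t_j,\ h(t_j(1-t_j))^{2/3}\}.
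\]
There are $O(1/h+\log n)=O(1/h)$ cells $J_j\equiv[t_j,t_{j+1}]$, and $\ell_j\gtrsim n^{-14/15}$. The enlargements $J_j^+\equiv[t_j-3\ell_j,t_j+3\ell_j]$ have bounded overlap. By \eqref{good}, $|T-\id|\le\ell_j$ on $J_j^+$. The two uncovered end intervals contribute at most $C\sqrt\alpha\log n\,\|e\|\lesssim\delta\|e\|$ to \eqref{basic}.

Up to a constant, $\tilde X$ equals $\beta_n-\beta\circ T+\int_0^{\cdot}q\circ T\,d(T-\id)$. So \eqref{doob} and \eqref{bv} show that $\omega_j\equiv\osc_{J_j}\tilde X$ satisfies $\E[\one_{\mathcal E}\omega_j^2]\lesssim\ell_j/n$.

\emph{Variation of the error on a cell.} Drop the index $j$. Put $\bar e\equiv\ell^{-1}\int_{J^+}|e|$ and $\Omega\equiv\mu(J^+)/(1-t)^2$. Apply Lemma \ref{kern}(ii) to $\W e=\hat w-\tilde w$ on $[t-2\ell,t-\ell]$ and on $[t+\ell,t+2\ell]$. Between these intervals, the monotone function $\hat w$ lies between its two averages. The oscillation of $\tilde w$ on $[t-2\ell,t+2\ell]$ is at most $\mu(J^+)$. Therefore
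\[
\big\|(\hat w-\tilde w)/(1-\cdot)^2\big\|_{BV([t-\ell,t+\ell])}\lesssim\Omega+(1+\kappa t/\ell)\bar e.
\]
Choose a point of $(t-\ell,t)$ at which $|e|\le\bar e$, and apply \eqref{voc} from that point. Lemma \ref{kern}(i) gives
\[
\|e\|_{BV(J)}\lesssim\bar e+\frac{\Omega\ell}{\ell+\kappa t}\lesssim\ell^{-1/2}\|e\|_{J^+}+\frac{\Omega\ell}{\ell+\kappa t}.
\]

\emph{Summation.} By Cauchy--Schwarz, the cells contribute at most $C(S_1^{1/2}\|e\|+S_2)$ to \eqref{basic}, where
\[
S_1\equiv\sum_j\frac{\omega_j^2}{\ell_j},\qquad S_2\equiv\sum_j\frac{\omega_j\Omega_j\ell_j}{\ell_j+\kappa t_j}.
\]
We have $\E[\one_{\mathcal E}S_1]\lesssim\delta^2$. The choice of $\ell_j$ gives $\ell_j^{3/2}/(\ell_j+\kappa t_j)\le(1-t_j)^{1/3}h^{3/2}/(h+\kappa)$. Hence \eqref{mu} yields
\[
\E[\one_{\mathcal E}S_2]\lesssim n^{-1/2}h^{3/2}/(h+\kappa)\asymp\delta^2.
\]
Finally, \eqref{basic} implies $\|e\|^2+\langle r,\tilde q\rangle\lesssim\delta^2+S_1+S_2$, which proves the first claim.

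If $Q'$ is Lipschitz, so is $q$, uniformly in $\kappa$. Then $\|q-q\circ T\|\lesssim\delta$ on $\mathcal E$, and the same proof applies with $(w,q)$ in place of $(\tilde w,\tilde q)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Work on $\mathcal E$, and keep $e$ and $\tilde X$ as above. Put
\[
A\equiv\rho_n+\|e\|+\sqrt{\kappa\|e\|},\qquad\ell(u)\equiv A(1-u)^{1/3}.
\]
Since $\delta\asymp\rho_n^2/(\rho_n+\kappa)$, Lemma \ref{l2} gives $\E[\one_{\mathcal E}A]\lesssim\rho_n$. It suffices to prove $d_{TV}(\hat F_n,F)\lesssim A$. A change of variables gives
\begin{equation}\label{tv}
d_{TV}(\hat F_n,F)=1-\int\min(f,\hat f_n)=\int_0^1\big(1-f(\hat Q(u))\hat Q'(u)\big)_+du.
\end{equation}
The integrand is at most one, so we may discard sets of measure $O(A)$. We keep only $u\in[C_1A,1-C_1A]$, with $C_1$ large. There $\ell(u)\ge A^{4/3}\ge n^{-4/9}$, which exceeds $\sup|T-\id|$.

We first bound the displacement of the quantiles. The function $e^*\equiv\hat q-q\circ T$ satisfies $\|e^*\|\lesssim A$ and $\kappa\|e^*\|\lesssim A^2$. By \eqref{foc} and \eqref{lse},
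\[
\hat Q(u)-Q(T(u))=\tilde X(1)-\tilde X(u)-\int_u^1e^*+\kappa ue^*(u)+O(n^{-1/2}\log n).
\]
By \eqref{good} and \eqref{bv}, the oscillation of $\tilde X$ on $[0,1]$ is $O(n^{-1/2}\log^2n)$. The integral is $O(A\sqrt{1-u})$. By Chebyshev's inequality, $\kappa|e^*|\le A^{4/3}$ outside a set of measure $O(A^{4/3})$, which we discard. At the remaining points, $|\hat Q(u)-Q(u)|\lesssim\ell(u)$. For large $C_1$, it follows that $\hat Q(u)=Q(\bar u)$ with $|\bar u-u|\le C_2\ell(u)$, where $C_2$ does not depend on $C_1$. Consequently,
\[
f(\hat Q(u))\hat Q'(u)=\frac{(1-\bar u)^2}{(1-u)^2}\cdot\frac{\hat w(u)}{w(\bar u)}.
\]

Write $\ell=\ell(u)$. Monotonicity and Lemma \ref{kern}(ii) on $[u,u+\ell]$ give
\[
\hat w(u)\ge w(u+2\ell)-C(1-u)^2(1+\kappa/\ell)\,\ell^{-1}\int_u^{u+\ell}|e|.
\]
Since $w(\bar u)\asymp(1-u)^2$, the integrand in \eqref{tv} is at most a constant times
\[
\frac\ell{1-u}+\frac{\mu([u-C_2\ell,u+2\ell])}{(1-u)^2}+\Big(1+\frac\kappa\ell\Big)\frac1\ell\int_u^{u+\ell}|e|.
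\]
On these windows, $1-t\asymp1-u$ and $\ell(t)\asymp\ell(u)$. By Fubini's theorem and \eqref{mu}, the integral over $u$ is at most a constant times
\[
A+A\int(1-t)^{-5/3}d\mu(t)+\int_0^1\Big(1+\frac\kappa{\ell(t)}\Big)|e(t)|\,dt\lesssim A+\|e\|+\frac{\kappa\|e\|}A\lesssim A.\qedhere
\]
\end{proof}

We turn to the local theory. Assume the conditions of Theorem \ref{t2}, and allow constants to depend on $F$ and $v$. Let $U$ be a small fixed interval centered at $u_0$. On $U$ we have $-w'\asymp1$, $k\asymp1$, and $0\le k'\lesssim1$. Put $X\equiv\beta_n-\beta$.

Let $p\equiv K^*r$, where $K^*$ is the adjoint of $K$. For $\kappa>0$, we have $p(t)=mt^m\int_t^1u^{-m-1}r(u)\,du$. In all cases $r=p-\kappa up'$. Define
\[
D(t)\equiv\int_0^t\frac{p(u)}{(1-u)^2}\,du=\langle r,q_{\one_{(0,t)}}\rangle\ge0.
\]
Because $k\notin L^2$, we have $\hat w(1-)=0$. Fubini's theorem then gives $\langle r,q\rangle=\int D\,d\mu$ and $0=\langle r,\hat q\rangle=-\int D\,d\hat w$.

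Call the points of $(0,1)$ in the support of $d\hat w$ \emph{knots}. At a knot, $D=0$. If $\kappa>0$, then $D$ is continuously differentiable, so $p=0$ there as well. For any two knots $\tau_1<\tau_2$ and any $g$ with $\W g$ of bounded variation, two integrations by parts yield
\begin{equation}\label{ibp}
\int_{\tau_1}^{\tau_2}rg=-\int_{\tau_1}^{\tau_2}D\,d(\W g).
\end{equation}

\begin{lemma}\label{gap}
Let $J=[\tau_1,\tau_2]\subset U$ have length $\ell$, with knots at both ends and none inside. Then $\ell^3/(\ell+\kappa)\lesssim\osc_JX$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ be the space of functions $g$ on $J$ with $\W g$ constant. It contains $\hat q$. It is spanned by $k$ and, if $\kappa>0$, by $u^{-m-1}$. Let $\Pi$ be the orthogonal projection of $L^2(J)$ on $\mathcal N$.

We claim that $\|\Pi g\|_{BV(J)}\lesssim\sup_J|g|$. This is clear for $\kappa=0$. Otherwise let $x(u)\equiv(\tau_1/u)^{m+1}k(\tau_1)/k(u)$, so that $x(\tau_1)=1$ and $-(\log x)'\asymp1/\kappa$. The function $\Pi g/k$ is the linear regression of $g/k$ on $x$ under the probability measure $\nu$ proportional to $k^2du$ on $J$. It is monotone, and it is bounded by $\sup_J|g/k|$ times
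\[
1+\frac{(\osc_Jx)\,\E_\nu|x-\E_\nu x|}{\mathrm{Var}_\nu(x)}.
\]
If $\ell\le\kappa$, the numerator and denominator are both of order $(\ell/\kappa)^2$. If $\ell>\kappa$, the numerator is at most $2\E_\nu x\lesssim\kappa/\ell$. The interval $[\tau_1,\tau_1+\kappa]$ alone contributes at least a constant times $\kappa/\ell$ to the variance. This proves the claim.

Take $g\equiv q-\Pi q$, so that $\W g-w$ is constant. By \eqref{ibp},
\[
0\le\int_Jrg=-\|g\|_J^2-\int_Jg\,dX,\qquad\text{so}\qquad\|g\|_J^2\lesssim\|g\|_{BV(J)}\osc_JX.
\]
Put $\Theta\equiv\ell^2/(\ell+\kappa)$ and $g_0\equiv K_{\tau_1}[(w-w(\tau_1))/(1-\cdot)^2]$. Since $q-g_0\in\mathcal N$, we have $g=g_0-\Pi g_0$. Lemma \ref{kern}(i) and the claim give $\|g\|_{BV(J)}\lesssim\Theta$.

Next apply Lemma \ref{kern}(ii) to the first and last thirds of $J$. The two averages of $\W g$ differ by at least a constant times $\ell$. Thus $\ell\lesssim(1+\kappa/\ell)\ell^{-1/2}\|g\|_J$, or $\|g\|_J^2\gtrsim\ell\Theta^2$. Combining the bounds gives $\ell\Theta\lesssim\osc_JX$.
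\end{proof}

Write $h=h_n$, $a_n\equiv1-\lambda_n$, and $\varepsilon\equiv q(u_0)/\sqrt{nh}$. By \eqref{hdef}, $\varepsilon=a_nch$. With $u=u_0+ht$, define
\begin{align*}
W_n(t)&\equiv\frac{X(u_0)-X(u)}{\varepsilon h},& e_n(t)&\equiv\frac{q(u)-\hat q(u)}\varepsilon,\\
Z^n(t)&\equiv\frac{w(u_0)-\hat w(u)}{(1-u_0)^2ch},& D^n(t)&\equiv\frac{(1-u_0)^2D(u)}{a_n\varepsilon h}.
\end{align*}
Define $z_n$ like $Z^n$, with $w$ in place of $\hat w$. Since $w'(u_0)=-c(1-u_0)^2$, we have $z_n(t)\to t$ locally uniformly.

\begin{lemma}\label{tight}
The sequence $(W_n,Z^n,D^n)$ is tight, for locally uniform convergence in the first and third coordinates and local $L^1$ convergence in the second. Every weak limit $(\mathbf B,Z,D_\infty)$ has the properties in the first paragraph of Lemma \ref{l1}, with tightness bounds that do not depend on $\lambda$. On each compact set, $\sup|e_n|=O_p(1)$, and there is a knot within $O_p(h)$ of $u_0$.
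\end{lemma}

\begin{proof}
\emph{Noise.} On $\mathcal E$, we have $X=q\cdot(T-\id)+O(n^{-1}\log^2n)$, with $q$ Lipschitz. The exponential representation and Donsker's theorem give $W_n\dto\mathbf B$. Fix $t$, and let
\[
N\equiv1+\sup_{x\ge1}x^{-1}\osc_{[t-x,t+x]}W_n,
\]
where intervals are intersected with the domain of $W_n$. Applying \eqref{doob} and summing over dyadic $x$ gives $\E[\one_{\mathcal E}N^2]\le C$, with $C$ independent of $t$. All statements below hold with probability tending to one.

\emph{Knots.} By Lemmas \ref{l2} and \ref{kern}(ii), smooth averages of $\hat w-w$ over fixed intervals tend to zero. Since $w$ is strictly decreasing, each outer third of $U$ contains a knot.

Let $R\equiv C_3N$. Since $\varepsilon h\asymp h^3/(h+\kappa)$, Lemma \ref{gap} shows that a gap of rescaled length $x\ge1$ meeting $[t-R,t+R]$ satisfies $x^2\lesssim N(R+x)$. For large $C_3$, all gaps meeting this interval have length at most $R/100$.

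Every subinterval of length $R/10$ therefore contains two knots at least $R/20$ apart. By \eqref{ibp} with $g=k$, the $k$-weighted integral of $e_n-W_n'$ between them is zero. So the $k$-weighted mean of $e_n$ is $O(N)$. The subinterval thus contains a point with $e_n\le CN$ and a point with $e_n\ge-CN$.

\emph{Bounds on $Z^n$ and $e_n$.} By \eqref{voc} and Lemma \ref{kern}(i), for $s<s'$ in $[t-R,t+R]$,
\begin{equation}\label{voc2}
e_n(s')=\zeta e_n(s)+\int_{(s,s']}(Z^n-z_n)\,d\pi.
\end{equation}
Here $\zeta\in[0,1]$, and $\pi$ is a positive measure of mass at most $C(1+s'-s)$. Its mass is bounded away from zero when $s'-s\ge1$.

Choose $s\in[t+0.5R,t+0.6R]$ with $e_n(s)\ge-CN$, and $s'\in[t+0.9R,t+R]$ with $e_n(s')\le CN$. Monotonicity gives $Z^n(t+R/2)\le z_n(t+R)+CN$. The same argument on the left, with the signs reversed, gives a lower bound. Hence $|Z^n-z_n|\lesssim N$ on $[t-R/2,t+R/2]$. Using \eqref{voc2} again, from suitable points of $[t-0.5R,t-0.4R]$, gives $|e_n|\lesssim N^2$ on $[t-R/4,t+R/4]$.

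\emph{Bounds on $D^n$.} Take a knot $\tau$ with rescaled position in $[t+1,t+R/4]$. For $u\le\tau$, put $G(u)\equiv\int_u^\tau r$ and $P(u)\equiv\int_u^\tau p$. Set $G=0$ beyond $\tau$. Then $(1+\kappa)P-\kappa uP'=G$, so
\[
P(u)=m\int_1^\infty x^{-m-2}G(ux)\,dx,\qquad D(u)=-\frac{P(u)}{(1-u)^2}-2\int_u^\tau\frac{P(x)}{(1-x)^3}\,dx,
\]
with $P=G$ when $\kappa=0$. For $u\ge u_0+h(t-1)$, only $x\le1+CRh$ contribute to the first integral. Their total weight is at most $C\min(1,Rh/\kappa)\lesssim Ra_n$.

In rescaled coordinates, $G/(\varepsilon h)$ is the integral of $W_n'-e_n$ up to the knot. It is bounded by $CN^3$, and up to the knot it differs from $-W_n$ by a $CN^2$-Lipschitz function. It follows that $D^n\lesssim N^4$ on $[t-1,t+1]$ and that $D^n$ is asymptotically equicontinuous there. The Arzel\`a--Ascoli and Helly theorems give tightness. The bounds pass to any limit, uniformly in $t$ and $\lambda$.

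\emph{The limit equation.} Put $b_n(t)\equiv\lambda_nu/u_0$, $\gamma_n(t)\equiv(1-u_0)^2/(1-u)^2$, and $p_n\equiv(D^n)'/\gamma_n$. The identities $\W(\hat q-q)=\hat w-w$ and $r=p-\kappa up'$ become
\[
\gamma_n(Z^n-z_n)=a_ne_n+(b_ne_n)',\qquad a_np_n-b_np_n'=W_n'-e_n.
\]
For a smooth compactly supported $\chi$, let $\chi_n\equiv a_n\chi-b_n\chi'$. Eliminating $e_n$ and $p_n$ gives
\[
\int\chi\gamma_n(Z^n-z_n)=-\int\chi_n'W_n+\int D^n\Big(\frac{a_n\chi_n+(b_n\chi_n)'}{\gamma_n}\Big)'.
\]
The coefficients $(a_n,b_n,\gamma_n)$ converge to $(1-\lambda,\lambda,1)$ locally uniformly, with all derivatives. This yields the first equation of \eqref{obst}. The second follows from $\int\chi D^ndZ^n=0$, because $D^n$ converges locally uniformly and $dZ^n$ converges vaguely.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l1}]
\emph{Existence.} Take $F$ uniform. Then $\lambda_n$ is continuous in $\kappa$, vanishes at $\kappa=0$, and tends to one at $\kappa=1$. Every $\lambda$ is thus a limit of $\lambda_n$ for a suitable sequence of $\kappa$, and Lemma \ref{tight} supplies a solution.

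\emph{Uniqueness.} Write $a=1-\lambda$, $b=\lambda$, and $\xi=a\mathbf B'+b\mathbf B''$. Identify $\xi$ with its continuous second primitive that vanishes at $0$ and $1$. Any two solutions $(Z,D)$ and $(\bar Z,\bar D)$ can be realized on one probability space with the same $\xi$, by making them conditionally independent given $\xi$. Then $\Delta\equiv D-\bar D$ satisfies
\begin{equation}\label{ode}
b^2\Delta'''-a^2\Delta'=Z-\bar Z.
\end{equation}
If $b>0$, then $\Delta''$ is locally Lipschitz. If $b=0$, then $\Delta$ is locally Lipschitz. Define
\[
\Psi\equiv b^2\big((\Delta')^2-\Delta\Delta''\big)+a^2\Delta^2/2.
\]
By \eqref{ode}, $\Psi'=b^2\Delta'\Delta''-\Delta(Z-\bar Z)$. Differentiating again and using $D\,dZ=\bar D\,d\bar Z=0$, we obtain
\[
d\Psi'=\big(b^2(\Delta'')^2+a^2(\Delta')^2\big)dt+D\,d\bar Z+\bar D\,dZ\ge0.
\]
So $\Psi$ is convex.

When $b>0$, the linear equation \eqref{ode} bounds $\Delta'(t)$ and $\Delta''(t)$ by a constant, depending on $\lambda$, times $\sup_{|s-t|\le1}(|\Delta|+|Z-\bar Z|)$. Hence, in either case, the family $\{\Psi(t)\}_{t\in\mathbb R}$ is tight. A nonconstant convex function tends to $+\infty$ at one end of the line, so $\Psi$ is almost surely constant. Then $b\Delta''=a\Delta'=0$, and $Z=\bar Z$ by \eqref{ode}. The function $\Delta$ is affine and vanishes on the support of $dZ$. This support is unbounded in both directions, because $Z(t)-t$ is tight. So $\Delta=0$.

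\emph{Invariance.} For a test function $\chi$, the variable $\xi(\chi)$ is centered Gaussian with variance $\int a^2\chi^2+b^2(\chi')^2$. The law of $\xi$ is therefore invariant under translation, reflection and change of sign. Hence $(Z(\cdot+t)-t,D(\cdot+t))$ is a solution, and so is the right-continuous version of $(-Z(-\cdot),D(-\cdot))$.

Uniqueness gives stationarity. A monotone function has countably many jumps, so stationarity and Fubini's theorem exclude a jump at any fixed point. The reflection then shows that $Z(0)$ is symmetric. If $Z(0)$ were degenerate, we would have $Z(t)=t$, hence $D=0$ and $\xi=0$, which is false.

\emph{Endpoints.} For $\lambda=0$, the function $\mathbf B+t^2/2-D$ has slope $Z$. It is a convex minorant of $\mathbf B+t^2/2$ that touches wherever its slope increases, so it is the greatest convex minorant. The switching relation and Brownian scaling show that its slope at zero is distributed as $4^{1/3}\argmax_t\{\mathbf B(t)-t^2\}$.

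For $\lambda=1$, the function $\int_0^t\mathbf B+t^4/24+D$ has third derivative $Z$. Substituting $t=24^{2/5}s$ and dividing by $24^{3/5}$ produces a function with the defining properties of the invelope.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Lemmas \ref{tight} and \ref{l1} give $Z^n\dto Z_\lambda$. To pass from ranks to values, we show that for every fixed $M$,
\begin{equation}\label{loc}
\sup_{|u-u_0|\le Mh}|\hat Q(u)-Q(u)|=o_p(h).
\end{equation}
Take a knot $\tau=u_0+O_p(h)$. By \eqref{lse},
\[
\hat Q(\tau)-Q(\tau)=X(\tau)+\kappa\tau(\hat q-q)(\tau)-\int_\tau^1r.
\]
The first term is $O_p(n^{-1/2}\log n)=o_p(h)$. The second is $O_p(\kappa\varepsilon)=O_p(h^2)$. For the third, note that $\kappa p(1)=0$, and that $(1-u)^2D(u)\to0$ as $u\to1$ because $p\in L^2$. Also $\mu$ has density $(1-u)\varphi'(Q(u))Q'(u)\gtrsim1-u$. By Lemma \ref{l2},
\[
0\le\int_\tau^1r=2(1+\kappa)\int_\tau^1(1-u)D(u)\,du\lesssim\langle r,q\rangle=O_p(1/(nh))=O_p(h^2).
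\]
Since $\hat Q'-Q'=O_p(h)$ on windows of length $O_p(h)$ around $u_0$, \eqref{loc} follows.

Thus $\hat F_n(v)=u_0+ht_n$ with $t_n=o_p(1)$. Using $w(u_0)=(1-u_0)^2/f(v)$, we get
\[
\hat f_n(v)-f(v)=f(v)^2ch\,Z^n(t_n)+o_p(h).
\]
The functions $Z^n$ are monotone and $Z_\lambda$ is almost surely continuous at zero, so $Z^n(t_n)\dto Z_\lambda(0)$.

If $\varphi(v)=v_0$, then \eqref{loc} also gives, locally uniformly in $t$ and with $u=u_0+ht$,
\[
\hat Q(u)-\frac{\hat w(u)}{1-u}-v_0=(1-u_0)ch\,(Z^n(t)+o_p(1)).
\]
By stationarity, $\mathbb P(Z_\lambda(t)=0)=\mathbb P(Z_\lambda(0)=-t)=0$ for all but countably many $t$. So $Z_\lambda$ almost surely vanishes on no interval, and its crossing point $t^*$ is unique. Hence $(\hat u^*-u_0)/h\dto t^*$, jointly with $Z^n$, and \eqref{loc} gives $f(v)(\hat v^*-v)/h\dto t^*$. Finally, stationarity and symmetry yield
\[
\mathbb P(t^*\le t)=\mathbb P(Z_\lambda(t)\ge0)=\mathbb P(Z_\lambda(0)\le t).\qedhere
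\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Since $\hat q-q=O_p(\varepsilon)$ locally, we have $\hat s(u_0+ht,hx)/(ch)\to s_\lambda(x)$ in probability, locally uniformly in $t$ and $x>0$. The function $x\mapsto Z_\lambda(t+x)-Z_\lambda(t-x)$ is nondecreasing and unbounded, while $s_\lambda$ decreases strictly from infinity to zero. Their crossing point $\eta(t)$ is therefore unique, positive and finite, and it is continuous in $(Z_\lambda,t)$. Both limits follow from the preceding proof and the continuous mapping theorem.

The bounds in Lemma \ref{tight} do not depend on $\lambda$. They make $Z_\lambda(0)$, $t^*$, $\eta(0)$ and $1/\eta(t^*)$ tight uniformly in $\lambda$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Divide $[1/4,3/4]$ into $M$ cells $J_j=[t_j,t_j+h]$, where $h\equiv1/(2M)$. Fix a nonzero smooth $\psi\ge0$ supported in $(0,1)$. For $\sigma\in\{-1,1\}^M$, define
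\[
\beta_\sigma(u)\equiv\frac u{1+\kappa}+\epsilon h\sum_j\sigma_j\psi\Big(\frac{u-t_j}h\Big),\qquad Q_\sigma\equiv\beta_\sigma+\kappa u\beta_\sigma'.
\]
On $J_j$ we have $Q_\sigma(u)=u+\epsilon\sigma_j(h\psi+\kappa u\psi')$, with $\psi$ and $\psi'$ evaluated at $(u-t_j)/h$. Hence
\[
|Q_\sigma'-1|\lesssim\epsilon(h+\kappa)/h,\qquad|Q_\sigma''|\lesssim\epsilon(h+\kappa)/h^2.
\]
If the first bound is small, then $Q_\sigma$ is the quantile function of some $F_\sigma\in\mathcal G_L$ on $[0,1]$, and $\beta_\sigma$ is its equilibrium bid quantile function. If the second is small too, then $(1-u)Q_\sigma''\le2Q_\sigma'$. In that case $F_\sigma\in\mathcal F_L$ by Proposition \ref{p1}, and $|f_\sigma'|\le1$.

Let $\sigma$ and $\sigma'$ differ only in coordinate $j$. The two bid densities are bounded away from zero, and they differ by $O(\epsilon)$ on an interval of length $O(h)$. Their squared Hellinger distance is $O(h\epsilon^2)$.

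Each $Q_\sigma$ maps $J_j$ onto itself, so the restriction of $f_\sigma$ to $J_j$ depends only on $\sigma_j$. Evaluating at a point where $\psi$ and $\psi'$ are both positive gives
\[
\int_{J_j}|f_\sigma-f_{\sigma'}|\ge\sup|F_\sigma-F_{\sigma'}|\gtrsim\sup|Q_\sigma-Q_{\sigma'}|\gtrsim\epsilon(h+\kappa).
\]
When $nh\epsilon^2$ is small, the laws of the two samples are within $1/2$ in total variation. Summing the two-point testing bound over the cells, as in Assouad's lemma, shows that the minimax risk is at least a constant times $M\epsilon(h+\kappa)$.

For $\mathcal F_L$, take $M=\lceil1/\rho_n\rceil$ and $\epsilon=c_0h^2/(h+\kappa)$, with $c_0$ small and depending only on $L$. Both derivative bounds are $O(c_0)$, and $nh\epsilon^2\lesssim c_0^2$. The risk is at least a constant times $c_0\rho_n$.

For $\mathcal G_L$, take $M=n$ and $\epsilon=c_0h/(h+\kappa)$. The first derivative bound is $O(c_0)$, and $nh\epsilon^2\le c_0^2$. The risk is at least a constant times $c_0$.
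\end{proof}

\end{document}
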